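\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\opt}{{\rm opt}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Undecidability of Near-Optimal Separation in Observer-based Linear Quadratic Control of Many Identical Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In observer-based linear quadratic control, the feedback and observer gains given by two Riccati equations are generally suboptimal once the initial estimate is correlated with its error. This paper asks whether the resulting loss can be determined. We consider $N$ identical, uncoupled plants with mutually uncorrelated initial conditions, served by one observer-based controller whose gains may couple them. The Riccati design has the same cost per plant for every $N$, yet we prove that it is undecidable whether this design is near-optimal for all $N$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, at every sufficiently small correlation level $\delta$, no algorithm distinguishes instances where joint design saves a fraction at least $c\delta^2$ of the cost for some $N$ from instances where it saves at most $\varepsilon c\delta^2$ for every $N$. The instances are fully actuated, fully measured integrators with diagonal weights, on which the saving never exceeds $\delta^2$. Consequently, there is a fixed relative error within which the limiting optimal cost per plant cannot be computed, even for well-conditioned data. Each fixed $N$ remains decidable. The proof shows that, for these plants and small initial estimates, the optimal cost is governed by the best exchange of closed-loop poles between the feedback and the observer. It then encodes the nonlocal games of the theorem $\mathrm{MIP}^*=\mathrm{RE}$ in this exchange.
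\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} linear quadratic regulator (LQR) is the standard test case for policy optimization in control. A Riccati equation gives its solution, and gradient methods find that solution despite nonconvexity~\cite{fazel}. Much recent work asks how far this picture survives when the controller must rely on an internal state.

For freely parameterized full-order controllers, the answer is largely positive. In linear quadratic Gaussian (LQG) control, every controllable and observable stationary point is globally optimal~\cite{tang}, and there are no spurious local minima~\cite{zheng}. In dynamic output-feedback LQR, an observable stationary point is determined by two Riccati equations and a similarity transformation~\cite{dlqr}. Restricting the controller can change the problem sharply. Static output-feedback stabilization was recently proved NP-hard~\cite{lofberg,ahmadi}; earlier complexity and undecidability results in control are surveyed in~\cite{blondel}.

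Observer-based controllers appear to be a mild restriction. They have full order, are easy to make stabilizing, and include the optimal LQG controller, although gradient dominance can fail for them~\cite{mohammadi}. Duan \emph{et al.}~\cite{source} studied \textbf{observer-based dynamic LQR} (\texttt{OD-LQR}), where the initial state and estimate are random and the transient cost is minimized over both gains. They showed that the standard pair $(K^\star,L^\star)$ of Riccati gains is stationary when the initial estimate is uncorrelated with its error, and generally is not otherwise. They also derived coupled Sylvester equations for the stationary points. These necessary conditions leave two questions open. Can the Riccati equations be replaced by a corrected formula for the optimal pair? Failing that, can one recognize when little is lost by keeping the standard pair?

A formula of Riccati type is dimension-free. Applied to $N$ uncoupled copies of a plant, it returns $N$ copies of one controller, and its proof of optimality covers all $N$ at once. In this work, we show that \texttt{OD-LQR} has no general solution of this kind, and that the second question, asked for all $N$, is undecidable. The results concern an explicit family of integrator plants and are as follows.
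\begin{enumerate}
\item When the initial estimate is small, we determine the optimal cost to first order, with an error bound that is uniform in $N$. It is the cost of the best exchange of closed-loop poles between the feedback and the observer (Theorem~\ref{thm.limit}).
\item We show that these exchanges reproduce, to any prescribed accuracy, the minimum of an arbitrary quadratic trace form in orthogonal projections (Theorem~\ref{thm.universal}). For example, two uncoupled copies of five integrators can be controlled better together than apart.
\item We prove that no algorithm decides whether the standard pair is near-optimal for all $N$ (Theorem~\ref{thm.main}). The undecidable gap is a fraction of the total cost that does not shrink with the dimension, and its order in the correlation level is the largest possible for these plants. The number of copies needed to reveal the loss has no computable bound (Corollary~\ref{cor.main}).
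\end{enumerate}

We are not aware of an earlier undecidability result for \texttt{OD-LQR}, but several ingredients are known. The observer-based realizations of a compensator correspond to invariant subspaces of the closed loop~\cite{bender,alazard}. The source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$~\cite{mipre}, in its version with boundedly many answers~\cite{dong}. Its consequences for optimizing traces of matrices of unbounded size were drawn in~\cite{goldbring}. We also borrow the construction of quantum expanders from group representations~\cite{harrow} and the description of entangled strategies by positive semi-definite matrices~\cite{sikora}. Our contribution is to show that the \texttt{OD-LQR} cost expresses these problems, against all stabilizing gains and with a fixed relative gap.

Section~\ref{sec.problem} formulates the problem, and Section~\ref{sec.main} establishes the main results. Section~\ref{sec.example} gives an example, and Section~\ref{sec.conclusion} concludes.

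\textbf{Notations.} We write $\rho(M)$ for the spectral radius, $M^\dagger$ for the pseudoinverse, and $\|\cdot\|$ for the Euclidean and spectral norms. For a square matrix, $\tau(M)$ is its trace divided by its size. The normalized Frobenius and nuclear norms are $|M|_2=\tau(M^\tr M)^{1/2}$ and $|M|_1=\tau((M^\tr M)^{1/2})$. We use the standard inequalities
\begin{gather*}
|M|_1\le|M|_2\le\|M\|,\qquad |M|_2^2\le\|M\|\,|M|_1,\\
|MM'|_1\le|M|_2|M'|_2,\qquad |\tau(MM')|\le|M|_1\|M'\|.
\end{gather*}
Multiplying $M$ by $M'$ increases either normalized norm by at most a factor $\|M'\|$. All projections are orthogonal, and $\Pi^\perp=I-\Pi$. When $N$ copies are considered, a data matrix $M$ also denotes $M\otimes I_N$.

\section{Problem Statement}
\label{sec.problem}
\subsection{Linear Quadratic Control and Observer Design}
Consider a plant with state $x_t\in\mathbb R^n$ and an observer-based controller,
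\begin{equation}
\label{eq.loop}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t, & y_t&=Cx_t,\\
\xi_{t+1}&=(A-BK-LC)\xi_t+Ly_t, & u_t&=-K\xi_t .
\end{aligned}
\end{equation}
The pair $(K,L)$ is stabilizing if $\rho(A-BK)<1$ and $\rho(A-LC)<1$. Let $e_t=x_t-\xi_t$. The initial correlation $Y$ has blocks $Y_{11}=\mathbb E[x_0x_0^\tr]$, $Y_{12}=\mathbb E[x_0e_0^\tr]$ and $Y_{22}=\mathbb E[e_0e_0^\tr]$. The \texttt{OD-LQR} cost is
\begin{equation}
\label{eq.cost}
J(K,L)=\mathbb E\sum_{t=0}^\infty\big(x_t^\tr Qx_t+u_t^\tr Ru_t\big).
\end{equation}
All instances in this paper satisfy the assumptions of~\cite{source}.

\begin{assumption}
\label{ass.standard}
$Q\succeq0$, $R\succ0$, $(A,B)$ is controllable, $(C,A)$ and $(Q^{1/2},A)$ are observable, and $C$ has full row rank. The matrix $Y\succ0$ does not depend on the gains.
\end{assumption}

The standard pair is
\begin{equation}
\label{eq.standard}
\begin{aligned}
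K^\star&=(R+B^\tr\hat SB)^{-1}B^\tr\hat SA,\\
L^\star&=A\hat\Omega C^\tr(C\hat\Omega C^\tr)^{-1},
\end{aligned}
\end{equation}
where $\hat S,\hat\Omega\succ0$ solve the Riccati equations $\hat S=Q+A^\tr\hat S(A-BK^\star)$ and $\hat\Omega=Y_{22}+(A-L^\star C)\hat\Omega A^\tr$. Put $J^\star=J(K^\star,L^\star)$. We measure the correlation between the initial estimate and its error by
\[
\delta(Y)=\big\|Y_{22}^{-1/2}\,\mathbb E[e_0\xi_0^\tr]\,\mathbb E[\xi_0\xi_0^\tr]^{-1/2}\big\|\in[0,1).
\]
The separation condition $Y_{22}=Y_{12}^\tr$ of~\cite{source} is exactly $\delta(Y)=0$.

\subsection{The Replicated \texttt{OD-LQR} Problem}
We now take $N$ copies that share no dynamics, no cost terms, and no initial correlation.

\begin{problem}[Replicated \texttt{OD-LQR}]
\label{prob.copies}
Replace each of $A,B,C,Q,R,Y_{ij}$ by its Kronecker product with $I_N$, and let $J_N(K,L)$ be the resulting cost~\eqref{eq.cost} divided by $N$. Find
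\[
J_N^\opt=\inf\{J_N(K,L):(K,L)\text{ is stabilizing}\},
\]
where no further structure is imposed on $K$ and $L$.
\end{problem}

The standard pair of Problem~\ref{prob.copies} is $(K^\star\otimes I_N,L^\star\otimes I_N)$, and its cost per copy is $J^\star$. The \emph{relative saving} of joint design is therefore
\[
\eta_N=1-J_N^\opt/J^\star\ge0 .
\]
Direct sums of controllers show that $NJ_N^\opt$ is subadditive. By Fekete's lemma, $J_N^\opt$ converges to $J_\infty^\opt=\inf_NJ_N^\opt$, and $\eta_N$ converges to $\eta_\infty=\sup_N\eta_N$.

\subsection{Cost Function for a Bank of Integrators}
The following family will suffice.

\begin{definition}
\label{def.instance}
Let $p\ge1$ be an integer and $\psi>0$. An \emph{integrator instance of type $(p,\psi)$} has
\begin{gather*}
A=B=C=I_n,\qquad Q=(I-D)^2,\qquad R=D,\\
D=\diag(\kappa_0I_{n_0},\dots,\kappa_pI_{n_p}),\qquad \kappa_i=\tfrac14+\tfrac{i}{4p},
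\end{gather*}
with arbitrary block sizes $n_i$. Its initial correlation is specified by a number $\sigma\in(0,1]$ and matrices $X,\Psi$ with $\frac12I\preceq X\preceq2I$ and $\|\Psi\|\le\psi$, through
\begin{gather*}
\mathbb E[\xi_0\xi_0^\tr]=\sigma X,\qquad e_0=\Theta\xi_0+w,\\
\Theta=(I-D)^{-1}\Psi X^{-1},\quad \mathbb E[ww^\tr]=I,\quad \mathbb E[w\xi_0^\tr]=0 .
\end{gather*}
\end{definition}

Here $\frac14I\preceq Q,R\preceq I$ and $\|\Theta\|\le4\psi$. The map $(\xi_0,w)\mapsto(x_0,e_0)$ and its inverse have norms bounded in terms of $\psi$. Hence Assumption~\ref{ass.standard} holds, and the condition number of $Y$ is at most $1/\sigma$ times a constant depending only on $\psi$. Define
\begin{equation}
\label{eq.g}
g(Z)=\tau(ZXZ^\tr)-2\tau(Z\Psi^\tr).
\end{equation}

\begin{lemma}
\label{lem.cost}
An integrator instance has $K^\star=I-D$ and $L^\star=I$. For any $N$ and any stabilizing pair, let
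\[
Z=K-K^\star,\qquad V=K^\star-KL,\qquad \Gamma=Z(D-Z).
\]
Then
\begin{equation}
\label{eq.excess}
\begin{aligned}
\frac{J_N(K,L)-J^\star}{n}\ge{}&\sigma g(Z)+\sigma|(V\Theta-\Gamma)X^{1/2}|_2^2\\
&+|V|_2^2+|V-(V+\Gamma)L|_2^2,
\end{aligned}
\end{equation}
with equality if $V=\Gamma=0$. Moreover,
\begin{equation}
\label{eq.upper}
\eta_N\le\delta(Y)^2\le8\psi^2\sigma,
\end{equation}
and $\frac34\le J^\star/n\le2$ whenever $\sigma\le\frac14(1+4\psi)^{-2}$.
\end{lemma}

\begin{proof}
The Riccati solutions are $\hat S=I-D$ and $\hat\Omega=Y_{22}$, which give the stated gains. Put $v_t=u_t+K^\star x_t=K^\star e_t-Z\xi_t$. Since $R+\hat S=I$,
\[
x_t^\tr Qx_t+u_t^\tr Ru_t=\|v_t\|^2+x_t^\tr\hat Sx_t-x_{t+1}^\tr\hat Sx_{t+1}.
\]
The total cost is thus $\mathbb E[x_0^\tr\hat Sx_0]+\sum_t\mathbb E\|v_t\|^2$. From~\eqref{eq.loop}, $\xi_{t+1}=(D-Z)\xi_t+Le_t$ and $e_{t+1}=(I-L)e_t$, so
\begin{equation}
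\label{eq.v}
v_{t+1}=Ve_t-\Gamma\xi_t .
\end{equation}
If $V=\Gamma=0$, then $v_t=0$ for all $t\ge1$. In particular,
\begin{equation}
\label{eq.Jstar}
J^\star/n=\tau(K^\star Y_{11})+\tau(K^\star Y_{22}K^\star).
\end{equation}
Because $K^\star\mathbb E[e_0\xi_0^\tr]=\sigma\Psi$, we have $\mathbb E\|v_0\|^2-\mathbb E\|K^\star e_0\|^2=nN\sigma g(Z)$. By~\eqref{eq.v}, $v_1=Vw+(V\Theta-\Gamma)\xi_0$, and the coefficient of $w$ in $v_2$ is $V(I-L)-\Gamma L$. Discarding the remaining nonnegative terms gives~\eqref{eq.excess}.

Completing the square gives $g(Z)\ge-\tau(\Psi X^{-1}\Psi^\tr)$. The definition of $\delta(Y)$ gives $\sigma\Psi X^{-1}\Psi^\tr\preceq\delta(Y)^2K^\star Y_{22}K^\star$. With~\eqref{eq.excess} and~\eqref{eq.Jstar}, these imply $\eta_N\le\delta(Y)^2$. Since $Y_{22}\succeq I$, also $\delta(Y)^2\le\sigma\|\Theta X^{1/2}\|^2\le8\psi^2\sigma$. Finally, the stated bound on $\sigma$ gives $I\preceq Y_{11},Y_{22}\preceq\frac32I$. The last claim follows from~\eqref{eq.Jstar} and $\frac12I\preceq K^\star\preceq\frac34I$.
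\end{proof}

\section{Pole Exchanges and Undecidability}
\label{sec.main}
We first exhibit a family of gains that compete with the standard pair, and prove that no other gains do substantially better. We then choose the initial correlation so that the search within this family encodes an undecidable problem.

\subsection{Exchanging Poles Between Feedback and Observer}
Let $\mathcal P_N$ be the set of projections on $\mathbb R^{nN}$ that commute with $D$. These are the projections $\Pi=\diag(\Pi_0,\dots,\Pi_p)$ with $\Pi_i$ of size $n_iN$. Define
\begin{gather*}
\mathcal Z(\Pi)=\{D\Pi+Z':Z'=\Pi^\perp Z'\Pi\},\\
\varphi(\Pi)=\min_{Z\in\mathcal Z(\Pi)}g(Z),\qquad \varphi_N=\inf_{\Pi\in\mathcal P_N}\varphi(\Pi).
\end{gather*}
Note that $\varphi_N\le\varphi(0)=0$. The minimizer $\hat Z$ on $\mathcal Z(\Pi)$ is characterized by $\Pi^\perp(\hat ZX-\Psi)\Pi=0$. Hence
\begin{equation}
\label{eq.Zhat}
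\hat Z=D\Pi+\Pi^\perp\Psi\Pi(\Pi X\Pi)^\dagger,\qquad\|\hat Z\|\le\tfrac12+2\psi .
\end{equation}
The next lemma is an explicit case of the nonuniqueness of observer-based realizations~\cite{bender,alazard}.

\begin{lemma}[Pole Exchange]
\label{lem.exchange}
Let $\Pi\in\mathcal P_N$ and $Z\in\mathcal Z(\Pi)$. Then $K=K^\star+Z$ is invertible. With $L=K^{-1}K^\star$, the pair $(K,L)$ is stabilizing and $J_N(K,L)=J^\star+n\sigma g(Z)$.
\end{lemma}

\begin{proof}
Split the space into the ranges of $\Pi$ and $\Pi^\perp$, so that $D=\diag(D_1,D_2)$. Then
\[
Z=\begin{bmatrix}D_1&0\\Z_1&0\end{bmatrix},\qquad
I-K=D-Z=\begin{bmatrix}0&0\\-Z_1&D_2\end{bmatrix}.
\]
Thus $\rho(I-K)\le\frac12$, $K$ is invertible, and $\Gamma=0$. It follows that $ZK=Z$, so $I-L=K^{-1}Z=K^{-1}ZK$ has spectral radius at most $\frac12$. Since $V=0$, equality holds in~\eqref{eq.excess}.
\end{proof}

The standard pair assigns the poles $D$ to the feedback and zero poles to the observer. Lemma~\ref{lem.exchange} moves the poles $D_1$ to the observer in return for zero poles. With several copies, the subspaces on which different poles are exchanged can meet at arbitrary angles.

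\subsection{Structure of the Optimal Cost}
The lower bound must hold uniformly in $N$. A bound on the cost per copy controls only normalized norms, so it allows gains that are very large on small subspaces. We handle this by estimating errors in the nuclear norm, without any bound on $L$.

\begin{theorem}
\label{thm.limit}
There is a constant $c_1$, depending only on $(p,\psi)$, such that every integrator instance of type $(p,\psi)$ and every $N$ satisfy
\begin{equation}
\label{eq.limit}
\varphi_N-c_1\sigma^{1/8}\le\frac{J_N^\opt-J^\star}{n\sigma}\le\varphi_N .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem.exchange}. For the lower bound, since $\varphi_N\le0$, it suffices to consider stabilizing pairs with $J_N(K,L)\le J^\star$. We write $\lesssim$ for an inequality up to a factor depending only on $(p,\psi)$.

\emph{Step 1: $\Gamma$ is small.} By~\eqref{eq.excess},
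\[
0\ge g(Z)\ge\tfrac12|Z|_2^2-2\psi|Z|_2\ge-2\psi^2 .
\]
Thus $|Z|_2\le4\psi$, and each of the last three terms in~\eqref{eq.excess} is at most $2\psi^2\sigma$. With $\Gamma'=V+\Gamma$, we obtain
\[
|K|_2,\ |\Gamma'|_2\lesssim1,\qquad |V|_2,\ |\Gamma'L|_2\lesssim\sigma^{1/2}.
\]
Take a singular value decomposition $La_j=\mu_jb_j$, where $(a_j)$ and $(b_j)$ are orthonormal bases and $\mu_j\ge0$. Applying $K^\star=KL+V$ to $a_j$ gives $\frac12\le\mu_j\|Kb_j\|+\|Va_j\|$. Multiplying by $\|\Gamma'b_j\|$ yields
\[
\tfrac12\|\Gamma'b_j\|\le\|\Gamma'La_j\|\,\|Kb_j\|+\|\Gamma'b_j\|\,\|Va_j\| .
\]
Since $\Gamma'=\sum_j\Gamma'b_jb_j^\tr$, the average of $\|\Gamma'b_j\|$ over $j$ is at least $|\Gamma'|_1$. The Cauchy--Schwarz inequality gives $\frac12|\Gamma'|_1\le|\Gamma'L|_2|K|_2+|\Gamma'|_2|V|_2$. Therefore
\begin{equation}
\label{eq.gamma}
|Z(D-Z)|_1\le|\Gamma'|_1+|V|_2\lesssim\sigma^{1/2}.
\end{equation}

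\emph{Step 2: construction of a projection.} Let $\Pi'$ project onto the right singular vectors of $Z$ whose singular values exceed $\sigma^{1/4}$. Then $\Pi'=HZ$ for some $H$ with $\|H\|\le\sigma^{-1/4}$. By~\eqref{eq.gamma},
\begin{equation}
\label{eq.prime}
\|Z(I-\Pi')\|\le\sigma^{1/4},\qquad|\Pi'(D-Z)|_1\lesssim\sigma^{1/4}.
\end{equation}
Hence $M=\Pi'D(I-\Pi')$ satisfies $|M|_1\lesssim\sigma^{1/4}$. Since $\|M\|\le1$ and $\Pi'D-D\Pi'=M-M^\tr$, we get $|\Pi'D-D\Pi'|_2\lesssim\sigma^{1/8}$.

The $(i,j)$ block of this commutator is $(\kappa_j-\kappa_i)\Pi'_{ij}$, and distinct poles differ by at least $1/(4p)$. The block-diagonal part $\Pi''$ of $\Pi'$ therefore satisfies $|\Pi'-\Pi''|_2\lesssim\sigma^{1/8}$. Let $\Pi\in\mathcal P_N$ be the spectral projection of $\Pi''$ for eigenvalues above $\frac12$. It minimizes
\[
|P-\Pi''|_2^2=\tau\big(P(I-2\Pi'')\big)+|\Pi''|_2^2
\]
over all projections $P$. Comparison with $P=\Pi'$ gives $|\Pi-\Pi'|_2\le2|\Pi'-\Pi''|_2\lesssim\sigma^{1/8}$. Together with~\eqref{eq.prime} and $|Z|_2\lesssim1$, this yields
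\begin{equation}
\label{eq.near}
|Z\Pi^\perp|_1+|\Pi(D-Z)|_1\lesssim\sigma^{1/8}.
\end{equation}

\emph{Step 3: comparison of costs.} Let $\hat Z$ be given by~\eqref{eq.Zhat} and put $\Lambda=\hat ZX-\Psi$. Then $\|\Lambda\|\lesssim1$ and $\Pi^\perp\Lambda\Pi=0$. Convexity gives $g(Z)\ge\varphi(\Pi)+2\tau((Z-\hat Z)\Lambda^\tr)$. Now
\[
Z-\hat Z=Z\Pi^\perp+\Pi(Z-D)\Pi+\Pi^\perp(Z-\hat Z)\Pi .
\]
The last term is orthogonal to $\Lambda$, and~\eqref{eq.near} bounds the other two. Thus $g(Z)\ge\varphi_N-c_1\sigma^{1/8}$, and~\eqref{eq.excess} completes the proof.
\end{proof}

\subsection{Realization of Trace Forms}
We next identify a large class of problems that $\varphi_N$ can express.

\begin{definition}
A \emph{trace form of size $(m,\ell)$} is an expression
\begin{equation}
\label{eq.form}
f(P_1,\dots,P_m)=\sum_{l=1}^{\ell}\tau(P_{a_l}G_lP_{b_l}H_l),
\end{equation}
where $a_l,b_l\in\{1,\dots,m\}$, and $G_l,H_l$ are $r\times r$ matrices with real algebraic entries and norm at most one. The order $r$ is unrestricted. We write $f_N$ for the minimum of $f$ over projections $P_a$ on $\mathbb R^{rN}$, with the coefficients acting as $G_l\otimes I_N$ and $H_l\otimes I_N$.
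\end{definition}

\begin{theorem}
\label{thm.universal}
For all $m,\ell\ge1$ and $\gamma>0$, there are an integer $p$, rational numbers $\psi,\alpha,\sigma_0>0$, and an algorithm with the following property. Given a trace form $f$ of size $(m,\ell)$ and a rational $\sigma\in(0,\sigma_0]$, it returns an integrator instance of type $(p,\psi)$ with rational data and parameter $\sigma$, such that $\frac34\le J^\star/n\le2$ and
\begin{equation}
\label{eq.universal}
\left|\frac{J_N^\opt-J^\star}{n\sigma\alpha}-f_N\right|\le\gamma\qquad\text{for all }N .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: one term for each pair of variables.} Put $p=m+2\ell$. For each $l$, introduce new projections with indices $l'=m+2l-1$ and $l''=m+2l$. Fix an integer $\omega\ge2\ell/\gamma$ and define
\begin{multline*}
\tilde f=\sum_{l=1}^\ell\Big[\tau(P_{l'}G_lP_{l''}H_l)+\omega|P_{l'}-P_{a_l}|_2^2\\
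+\omega|P_{l''}-P_{b_l}|_2^2\Big].
\end{multline*}
The $l$th trace differs from that in~\eqref{eq.form} by at most $|P_{l'}-P_{a_l}|_2+|P_{l''}-P_{b_l}|_2$. Since $\omega z^2-z\ge-1/(4\omega)$, the minimum $\tilde f_N$ over projections satisfies
\begin{equation}
\label{eq.duplicate}
f_N-\gamma/4\le\tilde f_N\le f_N .
\end{equation}
Expanding the squares gives
\begin{equation}
\label{eq.graph}
\tilde f=\sum_{i=1}^p\lambda_i\tau(P_i)+\sum_{(i,j)\in\mathcal E}\tau(P_iG_{ij}P_jH_{ij}).
\end{equation}
Here $\mathcal E$ consists of $3\ell$ distinct pairs $i<j$, and $0\le\lambda_i\le2\ell\omega$, $\|G_{ij}\|\le2\omega$, $\|H_{ij}\|\le1$.

\emph{Step 2: the initial correlation.} Take $n_0=6\ell r$ and $n_1=\dots=n_p=r$, so that $n=(m+8\ell)r$. Let $W$ be the symmetric matrix with blocks $W_{ij}=W_{ji}^\tr=G_{ij}/2$ for $(i,j)\in\mathcal E$, and all other blocks zero.

Let $\Phi\in\mathbb R^{n\times n}$ vanish outside block row $0$. Divide that block row into strips of $r$ rows, two for each $(i,j)\in\mathcal E$. The first strip has $H_{ij}$ in block column $i$ and $I$ in block column $j$. The second has $(I-H_{ij}^\tr H_{ij})^{1/2}$ in block column $i$. All other entries are zero. Then
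\begin{equation}
\label{eq.gram}
(\Phi^\tr\Phi)_{ji}=H_{ij}\ \text{ on }\mathcal E,\qquad(\Phi^\tr\Phi)_{ii}=d_iI,
\end{equation}
where $d_i$ counts the pairs containing $i$. Also $\|W\|\le3\ell\omega$ and $\|\Phi\|^2\le6\ell$. For a rational $\beta\in(0,1/(12\ell\omega)]$, set $\alpha=\beta r/n$ and
\begin{equation}
\label{eq.data}
\begin{gathered}
X=I+\beta W,\qquad \Psi=\Phi+\Xi,\\
\Xi=\diag(0,\zeta_1I,\dots,\zeta_pI),\qquad \zeta_i=\frac{\kappa_i^2-d_i-\beta\lambda_i}{2\kappa_i}.
\end{gathered}
\end{equation}
Then $\frac34I\preceq X\preceq\frac54I$.

\emph{Step 3: evaluation of $\varphi_N$.} Let $Z=D\Pi+Z'\in\mathcal Z(\Pi)$ and $U=\Phi\Pi$. The matrices $D$ and $\Xi$ commute with $\Pi$, while $W$ and $\Phi$ have zero diagonal blocks. Hence
\[
g(Z)=\tau\big((D^2-2D\Xi)\Pi\big)+\tau(Z'XZ'^\tr)-2\tau(Z'U^\tr).
\]
With $\Delta=Z'-U$, the last two terms equal
\[
-|U|_2^2+\beta\tau(UWU^\tr)+\tau(\Delta X\Delta^\tr)+2\beta\tau(\Delta WU^\tr).
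\]
By~\eqref{eq.gram}, $\Tr(UU^\tr)=\sum_{i\ge1}d_i\Tr\,\Pi_i$ and $\Tr(UWU^\tr)=\sum_{\mathcal E}\Tr(\Pi_iG_{ij}\Pi_jH_{ij})$. The choice of $\zeta_i$ now gives
\begin{equation}
\label{eq.exact}
\begin{aligned}
g(Z)={}&\alpha\tilde f(\Pi_1,\dots,\Pi_p)+\frac{\kappa_0^2\,\Tr\,\Pi_0}{nN}\\
&+\tau(\Delta X\Delta^\tr)+2\beta\tau(\Delta WU^\tr).
\end{aligned}
\end{equation}
The second line is at least $-2\beta^2\|W\|^2\|\Phi\|^2$. If $\Pi_0=0$, then $U=\Pi^\perp U\Pi$, so $\Delta=0$ is admissible. Therefore
\begin{equation}
\label{eq.sandwich}
\alpha\tilde f_N-2\beta^2\|W\|^2\|\Phi\|^2\le\varphi_N\le\alpha\tilde f_N .
\end{equation}

\emph{Step 4: constants.} Since $\alpha=\beta/(m+8\ell)$, we can fix $\beta$, depending only on $(m,\ell,\gamma)$, so that the error in~\eqref{eq.sandwich} is at most $\alpha\gamma/4$. We can likewise fix an integer $\psi\ge\|\Psi\|+1$. By the norm bound in~\eqref{eq.Zhat}, $\varphi_N$ is Lipschitz in $(X,\Psi)$ on instances of type $(p,\psi)$, uniformly in $n$ and $N$. So we can replace $X$ and $\Psi$ by rational approximations of this type while changing every $\varphi_N$ by at most $\alpha\gamma/4$. Finally, choose $\sigma_0\le\frac14(1+4\psi)^{-2}$ with $c_1\sigma_0^{1/8}\le\alpha\gamma/4$. Theorem~\ref{thm.limit}, Lemma~\ref{lem.cost} and~\eqref{eq.duplicate} give the claims.
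\end{proof}

\subsection{Undecidability of Near-Optimal Separation}
The constants in Theorem~\ref{thm.universal} depend on the size $(m,\ell)$ but not on the order $r$. To keep a fixed relative gap, we need undecidable trace forms of bounded size, with the whole computation stored in the coefficient matrices. Below, halting refers to the empty input.

\begin{proposition}
\label{prop.forms}
There are an integer $m$ and a rational $\theta>0$ with the following property. For every $\gamma>0$ there are an integer $\ell$ and a computable map from Turing machines $\mathcal M$ to trace forms of size $(m,\ell)$ such that
\begin{enumerate}
\item[a)] if $\mathcal M$ halts, then $f_N\le-\theta$ for some $N$;
\item[b)] otherwise, $f_N\ge-\gamma$ for all $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}
\label{thm.main}
For every rational $\varepsilon\in(0,1)$ there are rational constants $c,c',\delta_0>0$ and an algorithm with the following property. Given a Turing machine $\mathcal M$ and a rational $\delta\in(0,\delta_0]$, it returns an integrator instance with rational data such that $\delta(Y)\le\delta$, the condition number of $Y$ is at most $c'/\delta^2$, and
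\begin{enumerate}
\item[a)] if $\mathcal M$ halts, then $\eta_N\ge c\delta^2$ for some $N$;
\item[b)] otherwise, $\eta_N\le\varepsilon c\delta^2$ for all $N$.
\end{enumerate}
In particular, for each fixed $\delta$, no algorithm distinguishes the two cases.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop.forms} and then Theorem~\ref{thm.universal}, both with $\gamma=\varepsilon\theta/12$. Choose $\delta_0$ with $\delta_0^2\le8\psi^2\sigma_0$, and use $\sigma=\delta^2/(8\psi^2)$. The bounds on $Y$ follow from~\eqref{eq.upper} and the observation after Definition~\ref{def.instance}. Put $c=\alpha\theta/(32\psi^2)$, so that $c\delta^2=\sigma\alpha\theta/4$.

If $\mathcal M$ halts,~\eqref{eq.universal} gives $J^\star-J_N^\opt\ge n\sigma\alpha(\theta-\gamma)\ge n\sigma\alpha\theta/2$ for some $N$. Since $J^\star\le2n$, this proves a). Otherwise $J^\star-J_N^\opt\le2n\sigma\alpha\gamma$ for all $N$. Since $J^\star\ge3n/4$, we get $\eta_N\le\frac29\varepsilon\sigma\alpha\theta\le\varepsilon c\delta^2$.
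\end{proof}

By~\eqref{eq.upper}, these instances always have $\eta_N\le\delta^2$. Thus the order $\delta^2$ in a) cannot be improved for this family.

\begin{corollary}
\label{cor.main}
Fix $\varepsilon$ and $\delta$ as in Theorem~\ref{thm.main}, and consider the instances it produces. Their matrices $Q,R,Y$ have uniformly bounded condition numbers.
\begin{enumerate}
\item[a)] No algorithm computes $J_\infty^\opt$ on all these instances with relative error at most $(1-\varepsilon)c\delta^2/3$.
\item[b)] For every computable function $b:\mathbb N\to\mathbb N$, one of these instances has $\eta_N\le\varepsilon c\delta^2$ for all $N\le b(n)$, although $\eta_\infty\ge c\delta^2$.
\item[c)] Every sound, algorithmically checkable system of finite certificates for the claim $\eta_\infty<c\delta^2$ fails to certify some instance with $\eta_\infty\le\varepsilon c\delta^2$.
\end{enumerate}
\end{corollary}

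\begin{proof}
a) The number $J^\star\ge J_\infty^\opt$ is computable from~\eqref{eq.Jstar}. Such an algorithm would determine $\eta_\infty$ to within one third of the gap in Theorem~\ref{thm.main}, and would decide halting.

b) For fixed $N$, the cost is a rational function on a semialgebraic set of gains. Thus $\eta_N>\varepsilon c\delta^2$ is decidable by quantifier elimination over the reals. If b) failed, testing this inequality for all $N\le b(n)$ would decide halting.

c) Otherwise, a search through all certificates would terminate exactly for the machines that do not halt. Running it alongside the machine would decide halting.
\end{proof}

Part c) applies, for example, to any effective hierarchy of matrix inequalities or sums of squares whose lower bounds on the cost per copy are valid for all $N$.

\begin{remark}
The undecidability comes from the quantifier over $N$; each fixed $N$ is decidable. It also relies on the architecture~\eqref{eq.loop}, in which $\xi_0$ is loaded into the observer as given. Replacing $\xi_0$ by $(I+\Theta)\xi_0$ would remove its correlation with the error. The constant $c$ produced by the proof is very small, and we have not estimated it.
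\end{remark}

\section{Example}
\label{sec.example}
The benefit of coupling can be seen with five integrators and two copies. Consider the trace form of order $r=1$
\[
f=\sum_{1\le i<j\le3}\tau(P_iP_j)-\sum_{i=1}^3\tau(P_iP_4)+\tau(P_4).
\]
For $N=1$ the variables are $0$ or $1$. If $P_4=0$, then $f\ge0$. If $P_4=1$ and $k=P_1+P_2+P_3$, then $f=(k-1)(k-2)/2\ge0$. So $f_1=0$, which is a form of Bell's inequality~\cite{bell}. For $N=2$, let $P_4=I_2$ and let $P_1,P_2,P_3$ project onto three lines at mutual angles of $60^\circ$. Then $f=\frac38-\frac32+1=-\frac18$.

This form already has the shape~\eqref{eq.graph}, with $H_{ij}=1$ and $(\lambda_1,\dots,\lambda_4)=(0,0,0,1)$. Take $D=\frac1{16}\diag(4,5,6,7,8)$. Let $\Phi$ have row $0$ equal to $(0,1,1,1,1)$ and all other rows zero, so that~\eqref{eq.gram} holds with $d_i=1$. The nonzero entries of the symmetric matrix $W$ are $W_{ij}=\frac12$ for distinct $i,j\in\{1,2,3\}$ and $W_{i4}=W_{4i}=-\frac12$ for $i\in\{1,2,3\}$. Define $X$ and $\Psi$ by~\eqref{eq.data}, with $\beta$ small. Step 3 of the proof of Theorem~\ref{thm.universal} applies with $\alpha=\beta/5$.

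\textit{1) One Copy:} By~\eqref{eq.sandwich} and Theorem~\ref{thm.limit}, there is an absolute constant $c_2$ such that
\[
J_1^\opt\ge J^\star-c_2\,\sigma(\beta^2+\sigma^{1/8}).
\]

\textit{2) Two Copies:} Let $\Pi=\diag(0,P_1,P_2,P_3,I_2)$ and
\[
K=K^\star+(D+\Phi)\Pi,\qquad L=K^{-1}K^\star .
\]
By Lemma~\ref{lem.exchange} and~\eqref{eq.exact}, this pair is stabilizing and
\[
J_2(K,L)=J^\star-\sigma\beta/8 .
\]

Taking first $\beta$ and then $\sigma$ small makes $\eta_1/\eta_2$ arbitrarily small. Hence no design rule that returns two copies of one controller for two copies of a plant can solve \texttt{OD-LQR} in general. This conclusion is elementary and does not use $\mathrm{MIP}^*=\mathrm{RE}$.

\section{Conclusion}
\label{sec.conclusion}
We have studied the loss incurred by separate design of the feedback and observer gains for many identical plants. For the integrator instances considered here, the loss vanishes when the initial estimate is uncorrelated with its error, and is at most a fraction $\delta^2$ at correlation level $\delta$. For small initial estimates, it is governed by an exchange of closed-loop poles. This exchange is expressive enough to make near-optimality for all $N$ undecidable, with a relative gap of order $\delta^2$ for every sufficiently small $\delta>0$. Therefore \texttt{OD-LQR} has no general dimension-free solution, and no complete system of certificates valid for all $N$. The best constant in the undecidable gap remains open.

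\appendix[Proof of Proposition~\ref{prop.forms}]
In this appendix, $x,y$ denote questions and $a,b$ denote answers.

\subsection{Cited Results}
A \emph{game} consists of a finite question set $\mathcal X$, the answer set $\{1,\dots,m\}$, a rational probability distribution $\pi$ on $\mathcal X^2$, and a predicate $\chi(x,y,a,b)\in\{0,1\}$. Put $w^{xy}_{ab}=\pi(x,y)\chi(x,y,a,b)$.

The \emph{entangled value} is the supremum of $\sum w^{xy}_{ab}\,v^*(M^x_a\otimes\tilde M^y_b)v$ over finite-dimensional unit vectors $v$ and positive semi-definite matrices with $\sum_aM^x_a=I$ and $\sum_b\tilde M^y_b=I$. By Naimark dilation, requiring projections gives the same value. The \emph{synchronous value} is the supremum of $\sum w^{xy}_{ab}\,\tau(P^x_aP^y_b)$ over complex projections of any common finite size with $\sum_aP^x_a=I$. Real projections suffice, because identifying $\mathbb C^N$ with $\mathbb R^{2N}$ preserves these normalized traces.

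\begin{lemma}[\cite{mipre,dong}]
\label{lem.mip}
There are an integer $m$, a rational $s\in(0,1)$, and a computable map from Turing machines to games with $m$ answers such that the synchronous value is $1$ if the machine halts, and the entangled value is at most $s$ otherwise.
\end{lemma}

Without the bound on $m$, this is the main theorem of~\cite{mipre}; see~\cite[Thms.~3.4 and~3.7]{goldbring} for the tracial formulation. The bound on $m$ is due to~\cite{dong}. For its synchronous form, see also~\cite{culf} and~\cite[Sec.~1]{mancinska}.

\begin{lemma}[Property (T) of $\mathrm{SL}_3(\mathbb Z)$~\cite{bekka}]
\label{lem.T}
There are elements $g_1,\dots,g_k$ of $\mathrm{SL}_3(\mathbb Z)$ and a constant $c_T$ with the following property. For every finite-dimensional orthogonal representation $\varrho$ and every vector $v$, the squared distance from $v$ to the invariant vectors is at most $c_T\sum_i\|\varrho(g_i)v-v\|^2$.
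\end{lemma}

We also use the Powers--St{\o}rmer inequality~\cite{powers}: if $S,T\succeq0$, then $|S^{1/2}-T^{1/2}|_2^2\le|S-T|_1$.

\subsection{Construction of the Trace Form}
Take the game of Lemma~\ref{lem.mip}. Let $\nu$ be the average of the two marginals of $\pi$, and discard questions with $\nu(x)=0$. Choose a positive integer $t$ and distinct primes $q_x$ such that all numbers $t\pi(x,y)$ and $t\nu(x)\nu(y)$ are integers and
\[
2t\nu(x)\le r_x:=q_x^2+q_x\le4t\nu(x).
\]
By the prime number theorem such a choice exists, so a search finds one. The sum $r=\sum_xr_x$ satisfies $\frac14\le t/r\le\frac12$.

The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on the $r_x+1$ points of the projective plane over $\mathbb F_{q_x}$. Its representation on the real functions with sum zero is therefore absolutely irreducible, of dimension $r_x$. Let $U_i\in\mathbb R^{r\times r}$ represent $g_i$ in the direct sum of these representations, in orthonormal bases with algebraic entries.

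The summands have distinct dimensions. By Schur's lemma, the matrices on $\mathbb R^{rN}$ that commute with this representation are exactly those of the form
\begin{equation}
\label{eq.commutant}
M=\bigoplus_xI_{r_x}\otimes M_x,\qquad M_x\in\mathbb R^{N\times N}.
\end{equation}

Suppose that nonnegative integers $c_{xy}$ satisfy $\sum_yc_{xy}\le r_x$ and $\sum_xc_{xy}\le r_y$. Then there is an $r\times r$ zero-one matrix $F$ with at most one $1$ in each row and column and exactly $c_{xy}$ ones in block $(x,y)$. It has $\|F\|\le1$. For $M,M'$ of the form~\eqref{eq.commutant},
\begin{equation}
\label{eq.count}
\begin{aligned}
\tau(MFM'F^\tr)&=\frac1r\sum_{x,y}c_{xy}\,\tau(M_xM'_y),\\
|MF-FM|_2^2&=\frac1r\sum_{x,y}c_{xy}\,|M_x-M_y|_2^2 .
\end{aligned}
\end{equation}
Let $F_0$ correspond to $c_{xy}=t\nu(x)\nu(y)$, and let $F_{ab}$ correspond to $c_{xy}=tw^{xy}_{ab}$. These choices are admissible because both marginals of $\pi$ are at most $2\nu$.

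For $P=(P_1,\dots,P_m)$, put $T=\sum_aP_a$ and define $h(P)$ and $z(P)\ge0$ by
\begin{align*}
h(P)&=s\,\tau(TF_0TF_0^\tr)-\sum_{a,b}\tau(P_aF_{ab}P_bF_{ab}^\tr),\\
z(P)^2&=|TF_0-F_0T|_2^2+\sum_{a,i}|U_iP_aU_i^\tr-P_a|_2^2 .
\end{align*}
Let $f=h+\omega z^2$, where the positive integer $\omega$ is fixed below. Expand the squares, absorb signs and the factor $s$ into the coefficients, and express integer multiples by repeating terms. This exhibits $f$ as a trace form with $\ell=2m^2+4\omega(m^2+mk)$ terms, a number independent of the machine.

\subsection{The Halting Case}
Choose real projections $P^x_a$ of some size $N$, with $\sum_aP^x_a=I$, that achieve at least $(1+s)/2$ in the definition of the synchronous value. Put $P_a=\bigoplus_xI_{r_x}\otimes P^x_a$. Then $T=I$ and $z(P)=0$. By~\eqref{eq.count},
\[
f(P)\le\frac tr\Big(s-\frac{1+s}{2}\Big)\le-\frac{1-s}{8}=:-\theta .
\]

\subsection{The Non-Halting Case}
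Let $P$ be any tuple of projections on $\mathbb R^{rN}$ and put $z=z(P)$. We claim that
\begin{equation}
\label{eq.claim}
h(P)\ge-c_3z^{1/2},
\end{equation}
where $c_3$, like the constants in $\lesssim$ below, depends only on $m$ and $c_T$. Since $|h(P)|\le2m^2$, we may assume $z\le1$.

Let $\bar P_a=\bigoplus_xI_{r_x}\otimes E^x_a$ be the matrix of the form~\eqref{eq.commutant} nearest to $P_a$ in $|\cdot|_2$. Each $E^x_a$ is an average of diagonal $N\times N$ blocks of $P_a$, so $0\preceq E^x_a\preceq I$. Lemma~\ref{lem.T}, applied to the action by conjugation, gives $|P_a-\bar P_a|_2\lesssim z$. With $\bar T=\sum_a\bar P_a$, it follows that
\begin{equation}
\label{eq.average}
|h(P)-h(\bar P)|\lesssim z,\qquad|\bar TF_0-F_0\bar T|_2\lesssim z .
\end{equation}
Put $T_x=\sum_aE^x_a$ and $S=\sum_x\nu(x)T_x$. Both lie between $0$ and $mI$. By~\eqref{eq.count} and~\eqref{eq.average},
\begin{gather}
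h(\bar P)=\frac tr\Big[s\,\tau(S^2)-\sum w^{xy}_{ab}\,\tau(E^x_aE^y_b)\Big],\label{eq.hbar}\\
\sum_x\nu(x)|T_x-S|_2^2=\frac{r}{2t}\,|\bar TF_0-F_0\bar T|_2^2\lesssim z^2 .\label{eq.variance}
\end{gather}

We now build an entangled strategy, as in~\cite{sikora}. Define
\[
M^x_a=(T_x^\dagger)^{1/2}E^x_a(T_x^\dagger)^{1/2}+\tfrac1m(I-T_xT_x^\dagger).
\]
These matrices are positive semi-definite, sum to $I$ over $a$, and satisfy $E^x_a=T_x^{1/2}M^x_aT_x^{1/2}$. Let $\hat E^x_a=S^{1/2}M^x_aS^{1/2}$. The Powers--St{\o}rmer inequality gives
\[
|E^x_a-\hat E^x_a|_2\le2\sqrt m\,|T_x^{1/2}-S^{1/2}|_2\le2\sqrt m\,|T_x-S|_2^{1/2}.
\]
By~\eqref{eq.variance} and Jensen's inequality, the $\nu$-average of the right side is $\lesssim z^{1/2}$. Since the marginals of $\pi$ are at most $2\nu$,
\begin{equation}
\label{eq.round}
\Big|\sum w^{xy}_{ab}\big(\tau(E^x_aE^y_b)-\tau(\hat E^x_a\hat E^y_b)\big)\Big|\lesssim z^{1/2}.
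\end{equation}
If $S\ne0$, let $v$ be the vectorization of $S$ scaled to unit length. Then
\[
\tau(\hat E^x_a\hat E^y_b)=\tau(M^x_aSM^y_bS)=\tau(S^2)\,v^\tr(M^x_a\otimes M^y_b)v .
\]
Lemma~\ref{lem.mip} therefore gives $\sum w^{xy}_{ab}\,\tau(\hat E^x_a\hat E^y_b)\le s\,\tau(S^2)$, which also holds if $S=0$. Combining this with~\eqref{eq.average}, \eqref{eq.hbar} and~\eqref{eq.round} proves~\eqref{eq.claim}.

Thus $f(P)\ge\omega z^2-c_3z^{1/2}\ge-c_3^{4/3}\omega^{-1/3}$ for all $N$ and $P$. Taking $\omega\ge c_3^4/\gamma^3$ gives $f_N\ge-\gamma$ and completes the proof.\hfill$\square$

\end{document}
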